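\documentclass[12pt,a4paper]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lag}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{prox}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title[Composite sparse optimization without rank conditions]{An enriched primal--dual method for nonconvex composite sparse optimization without rank conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

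\begin{abstract}
In this paper we study the minimization of $f(x)+\beta\norm{Cx}_1$, where $f$ is smooth and possibly nonconvex and $C$ is an arbitrary matrix. De los Reyes and Merino stated a convergence theorem, under the Kurdyka--\L ojasiewicz (KL) condition, for an enriched second--order method that uses a quadratic subproblem, a projection of full rank and a line search. We obtain the same conclusions with none of these three ingredients. Each iteration consists of one linear system and one componentwise truncation, the Hessian approximations may be indefinite, and the enrichment parameter is fixed. Both the iterates and the multipliers converge, at the rates given by the KL exponent of the cost itself. The scheme contains the alternating direction method of multipliers and the Condat--V\~u method, whose nonconvex KL theory has relied on the surjectivity of $C$. The threshold for the parameter is explicit, and it is sharp up to an absolute constant for total variation on square grids. The results extend to all convex polyhedral penalizers, including linear constraints.
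\end{abstract}
\maketitle

\section{Introduction}

Costs of the form $f(x)+\beta\norm{Cx}_1$ appear whenever sparsity is expected in a linear image of the unknown. Typical cases are the fused lasso \cite{tib05}, trend filtering on graphs \cite{wang16} and image restoration with anisotropic total variation, where noise models such as Cauchy noise make $f$ nonconvex \cite{sci15}. In many of these problems the rows of $C$ are linearly dependent. For instance, the discrete gradient of an image has about twice as many rows as columns. The multipliers are then not unique, and the proximal mapping of $\norm{C\cdot}_1$ is itself a large optimization problem.

If this proximal mapping is available, the theory is well developed. Forward--backward methods converge under the Kurdyka--\L ojasiewicz (KL) condition \cite{abs13}, with the rates of Attouch and Bolte \cite{ab09,fgp15}. Proximal and semismooth Newton methods add superlinear convergence under further hypotheses \cite{lpwy22,zom26}. Inexact evaluations are also allowed \cite{bpr20}. For a general $C$ these methods call an inner solver, and their rates count outer iterations.

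In order to avoid the proximal mapping, De los Reyes and Merino \cite{dm20} combined the minimum norm subgradient with a Hessian enriched by the Huber regularization of the $1$--norm, a projection and a line search. Their main result \cite[Theorems 3 and 4]{dm20} asserts convergence to a stationary point under the KL condition, with the Attouch--Bolte rates. Each iteration still solves a box--constrained quadratic program. The analysis uses positive definite Hessian approximations, full rank of the rows involved in each projection, and an enrichment parameter bounded below in terms of the computed direction. Moreover, we show in Example \ref{ex:stall} that the iteration can stop at a nonstationary point, so that some modification is necessary.

Splitting methods need no inner solver, but their nonconvex theory depends on the rank of $C$. The analyses of the alternating direction method of multipliers (ADMM) by Li and Pong \cite{lp15} and by Bo\c t and Nguyen \cite{bn20} assume that $C$ is surjective. The range condition of Wang, Yin and Zeng \cite{wyz19} amounts to the same for the splitting $Cx=y$. The reason is that the primal step controls only the product of $C^\top$ with the increment of the multiplier, and says nothing about its component in $\ker C^\top$.

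Surjectivity has been avoided by changing the iteration. For polyhedral constraints, Zhang and Luo \cite{zl20,zl22} add a slowly moving proximal center. They obtain stationary cluster points, an $O(\epsilon^{-2})$ complexity bound, and linear convergence for quadratic costs. Another option is to let a smoothing parameter tend to zero. Tao recently showed that the iterates of such methods may fail to converge \cite{tao26a}, and recovered convergence of the primal sequence, though not of the dual one, in a lifted KL framework \cite{tao26b}.

Here we keep an enriched linear system, as in \cite{dm20}, and replace the minimum norm subgradient by a shifted Huber gradient. The resulting iteration is of a known type: it contains ADMM and the method of Condat and V\~u \cite{condat13,vu13}. Our contribution is its analysis. For every matrix $C$, every bounded sequence of Hessian approximations and every sufficiently large fixed parameter, we prove under the KL condition that the primal--dual sequence has finite length. The rates are governed by the KL exponent of the original cost. Their exponents are the classical ones, and we claim no superlinear convergence, but they now hold per linear system or, in the simplest variant, per multiplication by $C$ and $C^\top$. To our knowledge, these iterations were not known to converge for general nonconvex $f$ without a rank condition, even in the sense of cluster points. The new ingredient is Lemma \ref{l:key}, which bounds the increment of the multiplier by its image under $C^\top$ and its \emph{second} difference.

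Section 2 states the problem and Section 3 describes the algorithm. Convergence and rates are proved in Section 4. In Section 5 we examine the size of the parameter, apply the results to total variation, and extend them to polyhedral penalizers.

\section{Problem formulation}

Let $\beta>0$ and let $C\neq0$ be a real $n\times m$ matrix with rows $c_1,\dots,c_n$. We consider
\begin{equation}\label{eq:P}\tag{\textbf{P}}
\min_{x\in\reals^m}\ \varphi(x):=f(x)+g(Cx),\qquad g:=\beta\norm{\cdot}_1 .
\end{equation}
The Euclidean and spectral norms are denoted by $\norm{\cdot}$. The following hypotheses are contained in Assumption 1 of \cite{dm20}.

\begin{assumption}\label{h:f}
The function $f:\reals^m\to\reals$ is differentiable with locally Lipschitz gradient, and $\varphi$ is coercive.
\end{assumption}

\subsection{First order optimality conditions}
We have $\partial\varphi(x)=\nabla f(x)+C^\top\partial g(Cx)$. Thus $\bar x$ is stationary, i.e. $0\in\partial\varphi(\bar x)$, if and only if there is a multiplier $\bar\xi$ with
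\begin{equation}\label{eq:kkt}
\nabla f(\bar x)+\beta C^\top\bar\xi=0,\qquad \bar\xi\in\partial\norm{\cdot}_1(C\bar x).
\end{equation}
If $\mathbb P$ is the projection onto $[-1,1]^n$, then for every $\gamma>0$ the inclusion in \eqref{eq:kkt} is equivalent to
\begin{equation}\label{eq:fix}
\bar\xi=\mathbb P(\bar\xi+\gamma C\bar x).
\end{equation}

For an index set $F$, let $C_F$ be the submatrix formed by the rows in $F$. We define
\[
\sigma:=\min\{\text{smallest positive singular value of }C_F:\ C_F\ne0\}.
\]
This number is positive for every $C$, whatever its rank, and $\sigma\le\norm C$.

\section{Second-order algorithm}

\subsection{Computation of the multiplier}
At a point $x$, the method of \cite{dm20} chooses $\xi\in\partial\norm{\cdot}_1(Cx)$ minimizing $\norm{\nabla f(x)+\beta C^\top\xi}$ and solves
\begin{equation}\label{eq:old}
[B+\beta\gamma C^\top DC]\,d=-[\nabla f(x)+\beta C^\top\xi].
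\end{equation}
Here $B$ approximates the Hessian of $f$, and $D$ is diagonal with $D_{ii}=1$ if $|\ip{c_i}{x}|\le1/\gamma$ and $D_{ii}=0$ otherwise. The point $x+sd$ is then projected onto the null space of the rows for which $\sign\ip{c_i}{x+sd}\ne\sign\xi_i$. This projection can undo the step.

\begin{example}\label{ex:stall}
Take $\beta=1$ and
\[
C=\begin{pmatrix}6&3\\1&1\\1&2\end{pmatrix},\qquad f(x)=\tfrac12\norm{Cx}^2-21x_1-6x_2,\qquad B=\nabla^2f=\begin{pmatrix}38&21\\21&14\end{pmatrix}.
\]
At $x=0$, the first entry of $\nabla f(0)+C^\top\xi$ is at most $-13$ for $\xi\in[-1,1]^3$. Equality holds only for $\xi=(1,1,1)^\top$, and then the second entry vanishes. Hence $0$ is not stationary and this $\xi$ is selected. System \eqref{eq:old} gives
\[
d=\frac{(2,-3)^\top}{1+\gamma},\qquad Cd=\frac{(3,-1,-4)^\top}{1+\gamma}.
\]
The last two rows have the wrong sign and form an invertible matrix. The projected point is therefore $0$ for all $s>0$ and all $\gamma$, and the line search inequality of \cite{dm20} holds with equality. So the iteration stays at $0$, although $f$ is a strongly convex quadratic and all hypotheses of \cite[Theorem 3]{dm20} are met.
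\end{example}

We use \eqref{eq:fix} instead. The gradient of the Huber regularization of $\norm{\cdot}_1$ at $y$ is $\mathbb P(\gamma y)$. Shifting its argument by the previous multiplier gives
\begin{equation}\label{eq:xi}
\xi^k=\mathbb P(\xi^{k-1}+\gamma Cx^k).
\end{equation}
By \eqref{eq:fix}, the shift removes the smoothing error, so $\gamma$ can stay fixed.

\subsection{Second order information}
All the weak Hessians $\gamma C^\top DC$ in \eqref{eq:old} are bounded above by $\gamma C^\top C$. We replace them by a fixed upper bound $\Gamma:=\gamma W$, where $W$ is symmetric positive definite and $W\succeq C^\top C$. The smallest and largest eigenvalues of $W$ are denoted by $\lambda$ and $\Lambda$. The direction is given by
\begin{equation}\label{eq:dir}
[B^k+\beta\Gamma]\,d^k=-\big[\nabla f(x^k)+\beta C^\top(2\xi^k-\xi^{k-1})\big].
\end{equation}

\begin{assumption}\label{h:B}
There is a constant $K\ge0$, independent of $\gamma$, such that $\norm{B^k}\le K$ for all $k$.
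\end{assumption}

Neither symmetry nor definiteness of $B^k$ is required. System \eqref{eq:dir} is uniquely solvable when $\beta\gamma\lambda>K$.

\begin{algorithm}[H]
\caption{Enriched primal--dual method}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x^0\in\reals^m$, $\xi^{-1}\in[-1,1]^n$, $W$ and $\gamma>0$.
\FOR{$k=0,1,2,\dots$}
\STATE Compute $\xi^k$ by \eqref{eq:xi}.
\STATE Compute $d^k$ from \eqref{eq:dir}.
\STATE Set $x^{k+1}=x^k+d^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

It is convenient to use the variables
\begin{equation}\label{eq:vars}
\rho:=\beta\gamma,\qquad u^k:=\beta\xi^k,\qquad r^k:=\frac{u^k-u^{k-1}}{\rho},\qquad y^k:=Cx^k-r^k .
\end{equation}
Then \eqref{eq:xi} and \eqref{eq:dir} are equivalent to
\begin{equation}\label{eq:it}
u^k\in\partial g(y^k),\qquad \nabla f(x^k)+B^kd^k+C^\top u^k+\rho\,(Wd^k+C^\top r^k)=0 .
\end{equation}

\begin{remark}\label{r:cases}
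For $B^k=0$ and $W=\lambda I$ with $\lambda\ge\norm C^2$, no linear system has to be solved, and Algorithm \ref{alg} is the Condat--V\~u iteration. Proximal ADMM uses the same multiplier update together with
\[
x^{k+1}\in\operatorname*{argmin}_x\Big\{f(x)+\ip{u^k}{Cx}+\frac\rho2\norm{Cx-y^k}^2+\frac\rho2\ip{x-x^k}{(W-C^\top C)(x-x^k)}\Big\}.
\]
This step satisfies \eqref{eq:it} with any matrix such that $B^kd^k=\nabla f(x^{k+1})-\nabla f(x^k)$. If $\nabla f$ is $L$--Lipschitz, there is such a matrix of rank at most one and norm at most $L$. If $C$ is injective, as in the fused lasso, the choice $W=C^\top C$ gives the classical ADMM.
\end{remark}

\subsection{Projection step}\label{s:proj}
A projection is needed only in the analysis. We use Hoffman's bound \cite{hoffman52}: if $Y$ is a polyhedron and $X=\{x:Cx\in Y\}$ is nonempty, there is $h>0$ such that $\dist(x,X)\le h\dist(Cx,Y)$ for all $x$.

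Let $\hat x^k$ be the projection of $x^k$ onto $\{x:u^k\in\partial g(Cx)\}$. The sets $Y=\{y:u\in\partial g(y)\}$ with $u\in[-\beta,\beta]^n$ form a finite family of polyhedral cones, and each of them contains $0$. Since $u^k\in\partial g(y^k)$, there is a constant $h$, depending only on $C$, such that
\begin{equation}\label{eq:hoff}
u^k\in\partial g(C\hat x^k),\qquad\norm{\hat x^k-x^k}\le h\norm{r^k}.
\end{equation}

\section{Convergence analysis}

We begin with the estimate that takes the place of surjectivity.

\begin{lemma}\label{l:key}
For every $k\ge0$,
\[
\norm{r^k}^2\le\frac1{\sigma^2}\Big(\norm{C^\top r^k}+\norm C\,\norm{r^{k+1}-r^k}\Big)^2+\norm{r^{k+1}-r^k}^2 .
\]
\end{lemma}

\begin{proof}
Let $S=\{i:|\xi^k_i|=1\}$ and let $F$ be its complement. For $i\in S$, the number $\xi_i^k$ is an endpoint of the interval $[-1,1]$, which contains $\xi_i^{k-1}$ and $\xi_i^{k+1}$. Hence $r^k_ir^{k+1}_i\le0$, and so
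\[
\norm{r^k_S}\le\norm{r^{k+1}-r^k}.
\]
For $i\in F$ there is no truncation in \eqref{eq:xi}. Thus $r^k_F=C_Fx^k$ lies in the range of $C_F$, which gives
\[
\sigma\norm{r^k_F}\le\norm{C_F^\top r^k_F}\le\norm{C^\top r^k}+\norm C\,\norm{r^k_S}.
\]
The claim follows from $\norm{r^k}^2=\norm{r^k_F}^2+\norm{r^k_S}^2$.
\end{proof}

The next three lemmas hold for any closed proper convex function $g$ and any sequence satisfying \eqref{eq:vars}, \eqref{eq:it} and Assumption \ref{h:B}. We shall use this in Section \ref{s:poly}. Let
\[
\widehat C:=\begin{pmatrix}C\\(W-C^\top C)^{1/2}\end{pmatrix},\qquad\text{so that}\quad\widehat C^\top\widehat C=W,
\]
and let $\Pi$ be the orthogonal projection of $\reals^{n+m}$ onto the range of $\widehat C$. We identify $r^k$ with $(r^k,0)\in\reals^{n+m}$. With $g^*$ the conjugate of $g$, we define for $k\ge0$
\begin{gather*}
p^k:=\widehat Cd^k,\qquad v^k:=r^k+p^k,\qquad R_k:=\norm{r^k}^2+\norm{p^k}^2,\\
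\Lag_k:=f(x^k)+\ip{u^k}{Cx^k}-g^*(u^k),
\end{gather*}
and for $k\ge1$
\[
q^k:=v^k-v^{k-1},\qquad e^k:=\Pi(r^k+q^k),\qquad t_k:=\norm{q^k}+\norm{e^k}.
\]
Since $\norm{p^k}^2\ge\lambda\norm{d^k}^2$, the residual $R_k$ measures the whole primal--dual step. Finally, given a number $\omega\ge4$, we put
\[
\varepsilon:=\frac1{84\,\omega},\qquad V_k:=2\norm{v^k}^2+3\varepsilon\norm{p^k}^2 .
\]

In the following lemma, (ii) is a form of the usual Lagrangian estimate for ADMM, and (iii) is a perturbation of the monotonicity of the residual in the convex case \cite{hy15}. Estimates of these two kinds were combined for smooth equality--constrained problems in \cite{hhz17}.

\begin{lemma}\label{l:energy}
\begin{enumerate}[(i)]
\item For every $k\ge1$,
\[
\norm{r^k}\le\norm{v^{k-1}},\qquad\norm{C^\top r^k}\le\sqrt\Lambda\,t_k,\qquad\norm{r^{k+1}-r^k}\le t_k+t_{k+1}.
\]
\end{enumerate}
Suppose further that $\nabla f$ is $L$--Lipschitz on a convex set $\Omega$ and that
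\begin{equation}\label{eq:small}
L+K\le\varepsilon\rho\lambda .
\end{equation}
\begin{enumerate}[(i)]\setcounter{enumi}{1}
\item If $x^k,x^{k+1}\in\Omega$, then
\[
\frac{\Lag_{k+1}-\Lag_k}{\rho}\le-\Big(\frac12-\varepsilon\Big)\norm{p^k}^2+\frac12\norm{r^k}^2+\frac12\norm{r^{k+1}}^2 .
\]
\item If $x^{k-1},x^k\in\Omega$, then
\[
t_k^2\le V_{k-1}-V_k+10\varepsilon\norm{p^k}^2\qquad\text{and}\qquad R_k\le7R_{k-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $y^k-y^{k-1}=Cd^{k-1}+r^{k-1}-r^k$. The monotonicity of $\partial g$ therefore yields
\begin{equation}\label{eq:mono}
\ip{r^k}{v^{k-1}-r^k}\ge0,
\end{equation}
which implies the first inequality. Since $\Pi r^k=e^k-\Pi q^k$, we have $\norm{\Pi r^k}\le t_k$, and the second inequality follows from $C^\top r^k=\widehat C^\top\Pi r^k$. Moreover $(I-\Pi)r^k=(I-\Pi)v^k$, so that $r^k=e^k-\Pi q^k+(I-\Pi)v^k$. Hence
\[
r^{k+1}-r^k=e^{k+1}-e^k+(I-2\Pi)q^{k+1}+\Pi q^k .
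\]
As $I-2\Pi$ is an isometry, the third inequality follows.

(ii) With $a^k:=\nabla f(x^k)+B^kd^k$, the equation in \eqref{eq:it} reads
\begin{equation}\label{eq:sys}
a^k+C^\top u^k+\rho\,\widehat C^\top v^k=0 .
\end{equation}
By the Lipschitz continuity of $\nabla f$ and \eqref{eq:small},
\begin{align*}
f(x^{k+1})-f(x^k)+\ip{u^k}{Cd^k}&\le\ip{a^k+C^\top u^k}{d^k}+(K+\tfrac L2)\norm{d^k}^2\\
&\le-\rho\ip{v^k}{p^k}+\rho\varepsilon\norm{p^k}^2 .
\end{align*}
Since $y^k\in\partial g^*(u^k)$,
\[
\ip{u^{k+1}-u^k}{Cx^{k+1}}-g^*(u^{k+1})+g^*(u^k)\le\rho\ip{r^{k+1}}{Cx^{k+1}-y^k}=\rho\ip{r^{k+1}}{v^k}.
\]
The two left--hand sides add up to $\Lag_{k+1}-\Lag_k$. It remains to note that, by Young's inequality,
\begin{align*}
\ip{r^{k+1}-p^k}{v^k}&=-\norm{p^k}^2+\ip{r^{k+1}-r^k}{p^k}+\ip{r^{k+1}}{r^k}\\
&\le-\tfrac12\norm{p^k}^2+\tfrac12\norm{r^k}^2+\tfrac12\norm{r^{k+1}}^2 .
\end{align*}

(iii) Subtracting two consecutive equations \eqref{eq:sys} gives $\rho\,\widehat C^\top(r^k+q^k)=a^{k-1}-a^k$. Since $\Pi=\widehat CW^{-1}\widehat C^\top$, we obtain
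\begin{equation}\label{eq:e}
\norm{e^k}\le\frac{\norm{a^k-a^{k-1}}}{\rho\sqrt\lambda}\le\frac{(L+K)(\norm{d^k}+\norm{d^{k-1}})}{\rho\sqrt\lambda}\le\varepsilon\big(\norm{p^k}+\norm{p^{k-1}}\big).
\end{equation}
On the other hand, $p^k=\Pi p^k$ and \eqref{eq:mono} give
\[
\ip{e^k}{p^k}=\ip{r^k+q^k}{v^k-r^k}=\ip{q^k}{v^k}+\ip{r^k}{v^{k-1}-r^k}\ge\ip{q^k}{v^k}.
\]
As $2\ip{q^k}{v^k}=\norm{q^k}^2+\norm{v^k}^2-\norm{v^{k-1}}^2$, it follows that
\[
\norm{q^k}^2\le\norm{v^{k-1}}^2-\norm{v^k}^2+\varepsilon\big(3\norm{p^k}^2+\norm{p^{k-1}}^2\big).
\]
Using $t_k^2\le2\norm{q^k}^2+2\norm{e^k}^2$, \eqref{eq:e} and $\varepsilon\le1/4$, we arrive at
\[
t_k^2\le2\norm{v^{k-1}}^2-2\norm{v^k}^2+\varepsilon\big(7\norm{p^k}^2+3\norm{p^{k-1}}^2\big),
\]
which is the first claim.

For the second claim, write $p^k=e^k+\Pi(v^{k-1}-2r^k)$. By \eqref{eq:mono}, $\norm{v^{k-1}-2r^k}^2\le\norm{v^{k-1}}^2\le2R_{k-1}$. Then \eqref{eq:e} gives $\frac34\norm{p^k}\le(\frac14+\sqrt2)\sqrt{R_{k-1}}$, whence $\norm{p^k}^2\le5R_{k-1}$. Finally, $\norm{r^k}^2\le2R_{k-1}$ by (i).
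\end{proof}

The quantity that decreases along the iteration is
\[
\Phi_k:=\Lag_k+\rho\Big[\omega(V_{k-1}+V_k)-\tfrac12\norm{r^k}^2-10\,\omega\varepsilon\norm{p^k}^2\Big],\qquad k\ge1 .
\]

\begin{lemma}\label{l:merit}
For every $k\ge1$,
\begin{equation}\label{eq:two}
\Lag_k+\frac{\rho\omega}2R_k\le\Phi_k\le\Lag_k+5\rho\omega(R_{k-1}+R_k).
\end{equation}
If, in addition, \eqref{eq:small} holds, $x^{k-1},x^k,x^{k+1}\in\Omega$ and
\begin{equation}\label{eq:key}
\tfrac54\norm{r^k}^2\le\omega\,(t_k^2+t_{k+1}^2),
\end{equation}
then
\begin{equation}\label{eq:descent}
\Phi_{k+1}\le\Phi_k-\frac\rho4R_k .
\end{equation}
\end{lemma}

\begin{proof}
The upper bound in \eqref{eq:two} follows from $V_k\le5R_k$. By Lemma \ref{l:energy}(i),
\[
\norm{r^k}^2\le\tfrac12V_{k-1},\qquad\norm{p^k}^2\le2\norm{v^k}^2+2\norm{r^k}^2\le V_{k-1}+V_k .
\]
Since $10\omega\varepsilon\le1/8$, the bracket in $\Phi_k$ is at least $(\omega-1)(V_{k-1}+V_k)\ge\frac23(\omega-1)R_k\ge\frac\omega2R_k$. This is the lower bound.

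Under the additional hypotheses, Lemma \ref{l:energy}(iii) at $k$ and $k+1$ and \eqref{eq:key} give
\[
\omega(V_{k+1}-V_{k-1})\le-\tfrac54\norm{r^k}^2+10\,\omega\varepsilon\big(\norm{p^k}^2+\norm{p^{k+1}}^2\big).
\]
Together with Lemma \ref{l:energy}(ii), this yields
\[
\frac{\Phi_{k+1}-\Phi_k}\rho\le-\Big(\frac12-\varepsilon-20\,\omega\varepsilon\Big)\norm{p^k}^2-\frac14\norm{r^k}^2 ,
\]
and $\varepsilon+20\omega\varepsilon\le21\omega\varepsilon=1/4$.
\end{proof}

The projected points relate $\Lag_k$ to the original cost.

\begin{lemma}\label{l:proj}
Let $\hat x^k$ satisfy \eqref{eq:hoff} and let $\nabla f$ be $L$--Lipschitz on the segment $[x^k,\hat x^k]$. With $M:=K/\sqrt\lambda+2\rho\sqrt\Lambda+Lh$, we have
\[
\dist(0,\partial\varphi(\hat x^k))\le M\sqrt{R_k},\qquad|\varphi(\hat x^k)-\Lag_k|\le hMR_k .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:it}, $\norm{\nabla f(x^k)+C^\top u^k}\le(K/\sqrt\lambda+2\rho\sqrt\Lambda)\sqrt{R_k}$. Hence the gradient of
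\[
x\mapsto f(x)+\ip{u^k}{Cx}-g^*(u^k)
\]
has norm at most $M\sqrt{R_k}$ on $[x^k,\hat x^k]$. At $x^k$ this function equals $\Lag_k$. Since $u^k\in\partial g(C\hat x^k)$, at $\hat x^k$ it equals $\varphi(\hat x^k)$ and its gradient belongs to $\partial\varphi(\hat x^k)$. Both claims follow.
\end{proof}

\begin{theorem}\label{t:descent}
Let Assumptions \ref{h:f} and \ref{h:B} hold, fix $W$ and $x^0$, and set $\omega=9\Lambda/\sigma^2$. There is $\gamma_0$ such that, for every $\gamma\ge\gamma_0$, Algorithm \ref{alg} is well defined and satisfies \eqref{eq:descent} for all $k\ge1$. Moreover, $\{x^k\}$ is bounded, $\sum_kR_k<\infty$, every cluster point of $\{x^k\}$ is stationary, and
\[
\min_{j\le k}\Big(\norm{x^j-\hat x^j}+\dist(0,\partial\varphi(\hat x^j))\Big)=o(k^{-1/2}).
\]
If $\nabla f$ is Lipschitz on $\reals^m$ with constant $L>0$, then for every starting point one can take
\begin{equation}\label{eq:gamma}
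\gamma_0=756\,\frac\Lambda\lambda\,\frac{L+K}{\beta\sigma^2}.
\end{equation}
\end{theorem}

\begin{proof}
Since $\sigma\le\norm C\le\sqrt\Lambda$, Lemma \ref{l:key} and Lemma \ref{l:energy}(i) give
\[
\norm{r^k}^2\le\frac\Lambda{\sigma^2}(2t_k+t_{k+1})^2+(t_k+t_{k+1})^2\le\frac{7\Lambda}{\sigma^2}(t_k^2+t_{k+1}^2).
\]
Thus \eqref{eq:key} holds for all $k\ge1$. Next, $g^*(u^k)=0$ and $\ip{u^k}{y^k}=\beta\norm{y^k}_1$, so that
\[
\varphi(x^k)\ge\Lag_k\ge\varphi(x^k)-2\beta\norm{r^k}_1\ge\varphi(x^k)-\rho\norm{r^k}^2-n\beta/\gamma .
\]
By \eqref{eq:two},
\begin{equation}\label{eq:level}
\varphi(x^k)\le\Phi_k+n\beta/\gamma .
\end{equation}

If $\nabla f$ is globally Lipschitz, then $\gamma\ge\gamma_0$ with \eqref{eq:gamma} is exactly \eqref{eq:small}. In this case \eqref{eq:descent} follows from Lemma \ref{l:merit} with $\Omega=\reals^m$.

In general, let $\Omega$ be a closed ball containing all points within distance $1$ of the compact set $\mathcal S:=\{\varphi\le\varphi(x^0)+2\}$, and let $L$ be a Lipschitz constant of $\nabla f$ on $\Omega$. We always have $\norm{r^k}\le2\sqrt n/\gamma$. If \eqref{eq:small} holds and $x^k\in\Omega$, then by \eqref{eq:dir}
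\begin{equation}\label{eq:dbound}
\norm{d^k}\le\frac2{\rho\lambda}\Big(\max_\Omega\norm{\nabla f}+3\beta\sqrt n\,\norm C\Big).
\end{equation}
Hence $R_0+R_1=O(\gamma^{-2})$ as $\gamma\to\infty$, and \eqref{eq:two} gives $\Phi_1\le\varphi(x^0)+O(\omega/\gamma)$. Choose $\gamma_0$ so that, for $\gamma\ge\gamma_0$, condition \eqref{eq:small} holds and each of the numbers $\Phi_1-\varphi(x^0)$, $n\beta/\gamma$ and the right--hand side of \eqref{eq:dbound} is at most $1$. If $\Phi_j\le\Phi_1$ for $1\le j\le k$, then $x^0,\dots,x^k\in\mathcal S$ by \eqref{eq:level}, and $x^{k+1}\in\Omega$ by \eqref{eq:dbound}. Lemma \ref{l:merit} then gives \eqref{eq:descent} at $k$. By induction, it holds for all $k\ge1$.

In both cases, \eqref{eq:descent} and \eqref{eq:level} show that $\{x^k\}$ is bounded, that $\Phi_k$ decreases to a finite limit $\varphi_\infty$, and that $\sum_kR_k<\infty$. In particular, $\min_{j\le k}R_j=o(1/k)$. By \eqref{eq:hoff}, \eqref{eq:two} and Lemma \ref{l:proj}, applied on a ball containing all $x^k$ and $\hat x^k$,
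\begin{equation}\label{eq:hat}
\begin{gathered}
\norm{\hat x^k-x^k}+\dist(0,\partial\varphi(\hat x^k))\le c\sqrt{R_k},\\
|\varphi(\hat x^k)-\Phi_k|\le c\,(R_{k-1}+R_k),
\end{gathered}
\end{equation}
with $c$ independent of $k$. The remaining claims follow, because $\partial\varphi$ has closed graph. We also see that $\varphi(\bar x)=\varphi_\infty$ at every cluster point $\bar x$.
\end{proof}

\begin{definition}
The function $\varphi$ has the \emph{KL property} at $\bar x$ if there are a neighborhood $\mathcal U$ of $\bar x$, a number $\zeta>0$ and a continuous concave function $\psi$ on $[0,\zeta)$, with $\psi(0)=0$ and with a continuous positive derivative on $(0,\zeta)$, such that
\[
\psi'\big(\varphi(x)-\varphi(\bar x)\big)\,\dist(0,\partial\varphi(x))\ge1
\]
whenever $x\in\mathcal U$ and $0<\varphi(x)-\varphi(\bar x)<\zeta$. It has \emph{exponent} $\theta\in[0,1)$ at $\bar x$ if $\psi(t)$ can be taken to be a multiple of $t^{1-\theta}$.
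\end{definition}

A KL--function in the sense of \cite{dm20} has this property, with some exponent, at every point.

\begin{theorem}\label{t:conv}
In the setting of Theorem \ref{t:descent}, let $\gamma\ge\gamma_0$ and suppose that $\varphi$ has the KL property at a cluster point $\bar x$ of $\{x^k\}$. Then
\[
\sum_{k\ge0}\big(\norm{x^{k+1}-x^k}+\norm{\xi^{k+1}-\xi^k}\big)<\infty,
\]
and $(x^k,\xi^k)$ converges to a pair $(\bar x,\bar\xi)$ satisfying \eqref{eq:kkt}.
\end{theorem}

\begin{proof}
We adapt the argument of \cite{ab09,abs13}, applying the KL inequality at $\hat x^k$. Below, $c$ denotes positive constants independent of $k$. Put $\Delta_k:=\Phi_k-\varphi(\bar x)$ and $\ell_k:=\sqrt{R_k}$. Then $\Delta_k$ decreases to $0$ and $\ell_k\to0$. If some $\Delta_k$ vanishes, the sequence is eventually constant by \eqref{eq:descent}. So we may assume that $\Delta_k>0$ for all $k$.

By \eqref{eq:hat}, there are $\delta>0$ and $k_0$ such that $k\ge k_0$ and $\norm{x^k-\bar x}<\delta$ imply $\hat x^k\in\mathcal U$, $\varphi(\hat x^k)-\varphi(\bar x)<\zeta$ and $\Delta_k<\zeta$. Consider such an index $k$. If $\varphi(\hat x^k)-\varphi(\bar x)\ge\Delta_k/2$, then the KL inequality, the concavity of $\psi$ and \eqref{eq:hat} give $c\,\psi'(\Delta_k/2)\,\ell_k\ge1$. Otherwise, \eqref{eq:hat} gives $\sqrt{\Delta_k}\le c\,(\ell_{k-1}+\ell_k)$. In both cases, the concave function $\chi(t):=\psi(t/2)+\sqrt t$ satisfies
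\begin{equation}\label{eq:chi}
c\,\chi'(\Delta_k)\,(\ell_{k-1}+\ell_k)\ge1 .
\end{equation}
By concavity and \eqref{eq:descent}, $\chi(\Delta_k)-\chi(\Delta_{k+1})\ge\frac\rho4\chi'(\Delta_k)\ell_k^2$. Therefore
\[
3\ell_k-\ell_{k-1}\le\frac{4\ell_k^2}{\ell_{k-1}+\ell_k}\le c\,\big(\chi(\Delta_k)-\chi(\Delta_{k+1})\big).
\]
If $k\ge k_0$ and $x^k,\dots,x^N$ are all within distance less than $\delta$ of $\bar x$, summation gives
\begin{equation}\label{eq:tail}
2\sum_{j=k}^N\ell_j\le\ell_{k-1}+c\,\chi(\Delta_k).
\end{equation}

Choose $k\ge k_0$ with $\norm{x^k-\bar x}+\lambda^{-1/2}(\ell_{k-1}+c\,\chi(\Delta_k))<\delta$. Since $\norm{d^j}\le\lambda^{-1/2}\ell_j$, estimate \eqref{eq:tail} shows by induction on $N$ that all later iterates remain within distance less than $\delta$ of $\bar x$. Hence $\sum_j\ell_j<\infty$. As $\norm{u^j-u^{j-1}}\le\rho\ell_j$, both sequences have finite length. Finally, $y^k\to C\bar x$, and passing to the limit in \eqref{eq:it} gives \eqref{eq:kkt}.
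\end{proof}

\begin{theorem}[Rate of convergence]\label{t:rate}
In the setting of Theorem \ref{t:conv}, let $\varphi$ have exponent $\theta$ at $\bar x$.
\begin{enumerate}[(i)]
\item If $\theta\in[0,\frac12]$, there are $c>0$ and $\tau\in(0,1)$ such that
\[
\norm{x^k-\bar x}+\norm{\xi^k-\bar\xi}\le c\,\tau^k .
\]
\item If $\theta\in(\frac12,1)$, there is $c>0$ such that
\[
\norm{x^k-\bar x}+\norm{\xi^k-\bar\xi}\le c\,k^{-\frac{1-\theta}{2\theta-1}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
An exponent below $1/2$ implies the exponent $1/2$, so we assume $\theta\ge1/2$. As before, we may assume $\Delta_k>0$. For small $t$ we have $\chi(t)\le c\,t^{1-\theta}$ and $\chi'(t)\le c\,t^{-\theta}$. Moreover, $\ell_{k-1}\le c\sqrt{\Delta_{k-1}}$ by \eqref{eq:descent}. For large $k$, \eqref{eq:tail} therefore gives
\begin{equation}\label{eq:dist}
\norm{x^k-\bar x}+\norm{\xi^k-\bar\xi}\le c\,\Delta_{k-1}^{1-\theta},
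\end{equation}
while \eqref{eq:chi} and \eqref{eq:descent} give, for some $c_0>0$,
\[
\Delta_{k+1}^{2\theta}\le\Delta_k^{2\theta}\le c\,(R_{k-1}+R_k)\le c_0(\Delta_{k-1}-\Delta_{k+1}).
\]
If $\theta=1/2$, then $\Delta_{k+1}\le\frac{c_0}{1+c_0}\Delta_{k-1}$, and (i) follows from \eqref{eq:dist}.

Let $\theta>1/2$ and let $k$ be so large that $\Delta_{k-1}\le1$. If $\Delta_{k+1}\ge\Delta_{k-1}/2$, then
\[
\Delta_{k+1}^{1-2\theta}-\Delta_{k-1}^{1-2\theta}\ge(2\theta-1)\Delta_{k-1}^{-2\theta}(\Delta_{k-1}-\Delta_{k+1})\ge\frac{2\theta-1}{4c_0}.
\]
Otherwise the left--hand side is at least $2^{2\theta-1}-1$. Thus $\Delta_k^{1-2\theta}$ grows at least linearly in $k$, and \eqref{eq:dist} gives (ii).
\end{proof}

In contrast with \cite[Theorem 4]{dm20}, the case $\theta=1/2$ is included and $\bar x$ need not be a local minimizer.

\begin{remark}\label{r:adapt}
The constants $L$ and $\sigma$ need not be known, because $\Phi_k$ can be computed from the iterates and $\omega$. Start with any $\omega\ge4$ and $\gamma>0$. Whenever \eqref{eq:dir} is singular or \eqref{eq:descent} fails, restart from $(x^0,\xi^{-1})$ with $(2\omega,4\gamma)$. Along the restarts $\omega\to\infty$ and $\omega/\gamma\to0$, so the proof of Theorem \ref{t:descent} shows that there are only finitely many. The last run satisfies \eqref{eq:descent} for all $k$. The rest of the analysis uses no other condition on $\omega$ and $\gamma$, so all the conclusions above hold for that run.
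\end{remark}

\section{Examples and extensions}

\subsection{Size of the enrichment parameter}
A lower bound on $\gamma$ of the form \eqref{eq:gamma} cannot be avoided.

\begin{proposition}\label{p:sharp}
Let $B^k=0$ and $W=\lambda I$ with $\lambda\ge\norm C^2$. Let $\bar x\in\reals^m$ have active set $\mathcal A=\{i:\ip{c_i}{\bar x}=0\}$ with $C_{\mathcal A}\ne0$, and let $\bar\sigma$ be the smallest positive singular value of $C_{\mathcal A}$. If $\gamma\le L/(\beta\bar\sigma^2)$, there are a semialgebraic $f$ with $L$--Lipschitz gradient, satisfying Assumption \ref{h:f}, and a starting pair for which $\{x^k\}$ does not converge.
\end{proposition}

\begin{proof}
Put $\mu:=\beta\gamma\bar\sigma^2\le L$, $\bar\xi:=\sign(C\bar x)$ and
\[
f(x):=\mu\Big[\big(\norm{x-\bar x}-1\big)_+^2-\tfrac12\norm{x-\bar x}^2\Big]-\beta\ip{\bar\xi}{Cx}.
\]
The gradient of the bracket is $(I-2Q)(x-\bar x)$, where $Q$ is the projection onto the unit ball. This map is nonexpansive, so $\nabla f$ is $\mu$--Lipschitz. Also, $f$ grows quadratically.

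Let $z$ be a unit vector with $C_{\mathcal A}^\top C_{\mathcal A}z=\bar\sigma^2z$, and let $w\in\reals^n$ be $C_{\mathcal A}z/\bar\sigma$ extended by zeros. Then $C^\top w=\bar\sigma z$. Consider iterates of the form $x^k=\bar x+\alpha_kz$ and $\xi^k=\bar\xi+\eta_kw$. While the coefficients are small, \eqref{eq:xi} leaves the entries outside $\mathcal A$ unchanged and does not truncate those in $\mathcal A$. Algorithm \ref{alg} then preserves this form and reduces to
\[
\eta_k=\eta_{k-1}+\gamma\bar\sigma\alpha_k,\qquad
\beta\gamma\lambda(\alpha_{k+1}-\alpha_k)=\mu\alpha_k-\beta\bar\sigma(\eta_k+\gamma\bar\sigma\alpha_k)=-\beta\bar\sigma\eta_k .
\]
The linear map $(\alpha_k,\eta_k)\mapsto(\alpha_{k+1},\eta_{k+1})$ has determinant $1$ and trace $2-\bar\sigma^2/\lambda\in[1,2)$. It is therefore similar to a nontrivial rotation, and its small nonzero orbits stay small and do not converge. If $\alpha_k$ converged, so would $\eta_k$ by the second equation. Hence $\{x^k\}$ does not converge.
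\end{proof}

\subsection{Anisotropic total variation and image restoration}
Let $C$ be the oriented incidence matrix of a graph with $m$ vertices. Each $C_F^\top C_F$ is the Laplacian of a subgraph. By Fiedler's theorem \cite{fiedler73}, the smallest positive Laplacian eigenvalue of a connected graph with $l\ge2$ vertices is at least $4\sin^2(\pi/(2l))$, with equality for a path. Hence $\sigma\ge2/m$.

Consider the explicit variant $B^k=0$, $W=\lambda I$. By Theorems \ref{t:descent} and \ref{t:conv}, it converges from every starting pair, for every coercive KL cost with $L$--Lipschitz $\nabla f$, as soon as
\[
\beta\gamma\ge189\,Lm^2 .
\]
On a square grid this order is exact. Every second row of the grid, joined at alternating ends, forms an induced path with at least $m/2$ vertices. Let $\bar x$ vanish on this path and take distinct nonzero values elsewhere. Then $\bar\sigma\le2\pi/m$, and by Proposition \ref{p:sharp} convergence can fail whenever $\beta\gamma\le Lm^2/(4\pi^2)$. This is a worst case over $f$; Remark \ref{r:adapt} increases $\gamma$ only when the descent test fails.

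The Cauchy fidelity $f(x)=\sum_i\log(a+(x_i-b_i)^2)$, $a>0$, considered in \cite{dm20} is coercive and analytic, with $L=2/a$. Continuous subanalytic functions have a KL exponent at every stationary point \cite{bdl07}, so Theorems \ref{t:conv} and \ref{t:rate} apply on every graph. If $f$ is quadratic, convex or not, the exponent is $1/2$ \cite{lp18}. For coercive costs of this kind the convergence is thus linear, for every $C$.

\subsection{Polyhedral penalizers and constraints}\label{s:poly}
Now let $g:\reals^n\to\reals\cup\{+\infty\}$ in \eqref{eq:P} be any proper convex polyhedral function. This covers $\ell_1$ and $\ell_\infty$ data terms, bounds on $x$, and arbitrary systems of linear equations and inequalities. We replace \eqref{eq:xi} by
\begin{equation}\label{eq:ugen}
u^k=\prox\nolimits_{\rho g^*}(u^{k-1}+\rho Cx^k)
\end{equation}
and compute $d^k$ from the equation in \eqref{eq:it}. With $r^k$ and $y^k$ as in \eqref{eq:vars}, the inclusion in \eqref{eq:it} remains valid. Lemma \ref{l:key} has the following local counterpart.

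\begin{lemma}\label{l:poly}
There are $\delta,h,\vartheta>0$, depending only on $g$ and $C$, with the following properties.
\begin{enumerate}[(i)]
\item If $\norm{r^k}\le\delta$, there is a point $\hat x^k$ satisfying \eqref{eq:hoff}.
\item If $k\ge1$ and $y^{k-1},y^k,y^{k+1}$ are within distance $\delta$ of $Cx^k$, then
\[
\norm{r^k}\le\vartheta\big(\norm{C^\top r^k}+\norm{r^{k+1}-r^k}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $g$ and $g^*$ are polyhedral, $\partial g$ and $\partial g^*$ take finitely many nonempty values, all of them polyhedra. For three such values $Y_1,Y_2,Y_3$ of $\partial g^*$, minimizing over $x$ the sum of the $\ell_\infty$ distances from $Cx$ to the $Y_i$ is a linear program. Its optimal value is attained, so it is positive unless some $Cx$ lies in all three sets. Hence there is $\delta>0$ such that, whenever a point of the range of $C$ is within distance $\delta$ of each $Y_i$, the range of $C$ meets $Y_1\cap Y_2\cap Y_3$. Taking the three sets equal to $\partial g^*(u^k)$, which contains $y^k$, and applying Hoffman's bound proves (i).

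Under the hypothesis of (ii), there is $\tilde x$ such that $u^{k-1},u^k,u^{k+1}$ all lie in the polyhedron $U:=\partial g(C\tilde x)$. Fix once and for all a description by linear inequalities of each value of $\partial g$. Let the rows of $N$ be the outer normals of the inequalities of $U$ that are active at $u^k$. Then $Nr^k\ge0\ge Nr^{k+1}$ componentwise, so that
\[
\norm{Nr^k}\le\norm N\,\norm{r^{k+1}-r^k}.
\]
By monotonicity, $\ip{y^k-C\tilde x}{u-u^k}\le0$ for all $u\in U$. Thus $y^k-C\tilde x$ is normal to $U$ at $u^k$ and lies in the range of $N^\top$. Consequently $r^k=C(x^k-\tilde x)-(y^k-C\tilde x)$ lies in the range of $[\,C\ \ N^\top]$. If $\sigma_N$ is the smallest positive singular value of this matrix, then
\[
\sigma_N\norm{r^k}\le\norm{C^\top r^k}+\norm{Nr^k}.
\]
Only finitely many matrices $N$ occur, and (ii) follows.
\end{proof}

\begin{theorem}\label{t:poly}
Let $g$ be proper, convex and polyhedral, and let Assumptions \ref{h:f} and \ref{h:B} hold, with $K$ independent of $\rho$. Fix $W$, a point $x^0$ with $\varphi(x^0)<\infty$, and $u^{-1}\in\partial g(Cx^0)$. For every sufficiently large $\rho$, the sequence $\{x^k\}$ generated by \eqref{eq:ugen} and \eqref{eq:it} is bounded and its cluster points are stationary. If $\varphi$ has the KL property at one of them, then $(x^k,u^k)$ has finite length and converges to a pair $(\bar x,\bar u)$ with
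\[
\nabla f(\bar x)+C^\top\bar u=0,\qquad\bar u\in\partial g(C\bar x).
\]
If the exponent at $\bar x$ is $\theta$, the rates of Theorem \ref{t:rate} hold for $(x^k,u^k)$.
\end{theorem}

\begin{proof}
Let $\mathcal S:=\{\varphi\le\varphi(x^0)+1\}$ and $A:=\varphi(x^0)+1-\min\varphi$. Let $\Omega$ be a closed ball containing all points within distance $3$ of $\mathcal S$, and let $L$ be a Lipschitz constant of $\nabla f$ on $\Omega$. Put $c_1:=h(3\sqrt\Lambda+\lambda h)$ and fix
\[
\omega\ge\max\Big\{4,\ 2(c_1+1),\ \tfrac54\vartheta^2\big((\sqrt\Lambda+1)^2+1\big)\Big\}.
\]
We take $\rho$ so large that \eqref{eq:small} holds. Then the constant of Lemma \ref{l:proj} satisfies $hM\le c_1\rho$. We claim that, for $\rho$ large enough and all $k\ge1$,
\begin{equation}\label{eq:ind}
\Phi_k\le\varphi(x^0)+1,\qquad\dist(x^j,\mathcal S)\le1\quad\text{and}\quad\rho R_j\le A\quad(0\le j\le k).
\end{equation}

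The choice of $u^{-1}$ gives $u^0=u^{-1}$, $r^0=0$, $\Lag_0=\varphi(x^0)$ and $d^0=O(1/\rho)$. By Lemma \ref{l:energy}(ii)--(iii) and \eqref{eq:two}, we have $R_0+R_1=O(\rho^{-2})$ and $\Phi_1\le\varphi(x^0)+O(1/\rho)$. So \eqref{eq:ind} holds for $k=1$ and large $\rho$.

Assume \eqref{eq:ind} for some $k$. The lower bounds on $\rho$ required below do not depend on $k$. For large $\rho$ we have $\norm{d^k}\le1$, so $x^{k+1}\in\Omega$, and $R_{k+1}\le7A/\rho$ by Lemma \ref{l:energy}(iii). Thus $r^{k+1}$ and the vectors
\[
Cx^k-y^{k-1}=r^{k-1}+Cd^{k-1},\qquad Cx^k-y^k=r^k,\qquad Cx^k-y^{k+1}=r^{k+1}-Cd^k
\]
have norm at most $\min\{\delta,1/h\}$ for large $\rho$. Lemma \ref{l:poly}(ii) and Lemma \ref{l:energy}(i) now give \eqref{eq:key}, and Lemma \ref{l:merit} gives \eqref{eq:descent} at $k$. By Lemma \ref{l:poly}(i), the point $\hat x^{k+1}$ exists. It is within distance $1$ of $x^{k+1}$, hence in $\Omega$. By Lemma \ref{l:proj} and \eqref{eq:two},
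\[
\varphi(\hat x^{k+1})+\rho R_{k+1}\le\Lag_{k+1}+(c_1+1)\rho R_{k+1}\le\Phi_{k+1}\le\varphi(x^0)+1 .
\]
Therefore $\hat x^{k+1}\in\mathcal S$ and $\rho R_{k+1}\le A$, which proves \eqref{eq:ind} for $k+1$.

It follows that $\{x^k\}$ is bounded, that \eqref{eq:descent} and \eqref{eq:hat} hold for all $k\ge1$, and that $\Phi_k\ge\min\varphi$. In particular $\sum_kR_k<\infty$. The function $\varphi$ is continuous on its closed domain, which contains the points $\hat x^k$, and $\partial\varphi$ has closed graph. Hence every cluster point $\bar x$ is stationary and $\varphi(\bar x)=\lim_k\Phi_k$. The proofs of Theorems \ref{t:conv} and \ref{t:rate} use only these facts and \eqref{eq:it}, so they apply with $u^k$ in place of $\xi^k$.
\end{proof}

The finiteness of the family of matrices $N$ is essential in Lemma \ref{l:poly}. We do not know whether the same conclusions hold for isotropic total variation.

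\end{document}
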